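# Active Learning for Generic Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Friedman showed that smooth learning problems satisfying three regularity conditions are actively learnable at an exponential rate. He asked whether exponential improvements are generic, and how soon they set in. We answer both questions. Take any hypothesis class on a cube of dimension at least two that is defined by a Lipschitz function with $m$ parameters, and add a random smooth perturbation of size $\sigma$. We show that every target of the perturbed class can be learned to error $\epsilon$ from $(1+o(1))\,m\log_2(1/\epsilon)$ labels. Under bounded noise the bound is divided by the channel capacity, and the constant is optimal. The result is non-asymptotic: the additional cost is nearly linear in $m$ and in the inverse mass of the rarer label, and polylogarithmic in the dimension, the Lipschitz constant and $1/\sigma$. Polynomially many unlabeled examples suffice. We also show that almost every $C^k$ problem, $1\le k\le\infty$, is actively learnable at an exponential rate, although the disagreement coefficient is infinite at some target throughout an open set of $C^\infty$ problems.

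## 1 Introduction

When examples are cheap and labels are not, a learner can save labels by choosing which ones to request. For thresholds on a line this reduces the cost of error $\epsilon$ from about $1/\epsilon$ to $\log(1/\epsilon)$. For most other classes no such saving is possible in the worst case [Das05, HY15], and polynomial lower bounds persist when constants may depend on the target and the distribution [BHW08, HKMV24]. The hard examples look contrived, and one would like a theorem that says so.

Friedman [Fri09] considered classes $\{x: f(x,h)\le 0\}$ with $h\in\mathbb R^m$, where $f$ is smooth, transversal, non-degenerate and clone free. He bounded their limiting disagreement coefficient by $2m^{3/2}$, which Mahalanabis [Mah11] improved to $O(m)$. These bounds give exponential rates, but only below an unspecified accuracy. Other positive results concern particular geometries, such as halfspaces under log-concave or fully supported distributions [BL13, Sha26] and graphs of very smooth functions [Wan11]; see [Han14] for a survey. Friedman suggested that small perturbations should turn bad problems into good ones. He left open whether exponential improvements are generic, and how quickly the asymptotic regime is reached.

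In this paper we prove that they are generic, and that the regime is reached quickly. We start from an arbitrary Lipschitz $f$. It may have singular boundaries, redundant parameters or infinite VC dimension. After a small random perturbation, in the spirit of smoothed analysis [ST04], one algorithm learns all targets with

$$(1+o(1))\,m\log_2(1/\epsilon)$$

labels, which is the information-theoretic minimum. The target may be chosen after the perturbation is drawn, so it can be any of the singular hypotheses that a generic family still contains.

The intuition comes from the intermediate value theorem. Walk from a point that most candidate hypotheses label $+$ to one that most label $-$. Somewhere the vote is nearly tied, unless many candidates change their label at the same place. So once both labels are common, the only obstacle to bisection is that many hypotheses share a patch of boundary. In a generic class, boundaries of different hypotheses meet only in codimension two, and a random path misses such sets.

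The walk is the idea behind Nowak's neighborliness condition for finite classes with synthesized queries [Now11]. For an infinite class his bisecting query can have negligible probability, and can lie exactly where a finite approximation of the class misrepresents the target. We find a set of bisecting queries that has polynomial mass and a margin. Our weight update is that of [BZ74, Now11]. The perturbation argument adapts the counting used in embedding theorems [SYC91] and the local nondeterminism method for Gaussian fields [Ber73, Pit78].

Section 2 fixes the model and Section 3 states the main results. Section 4 gives the algorithm and the lower bound under deterministic conditions, and Section 5 shows that perturbation produces these conditions. Section 6 treats agnostic learning and Section 7 concludes.

## 2 Active Learning

The instance space is $X=[0,1]^n$ with $n\ge2$, and the parameter space is $H=[-1,1]^m$. Both carry the sup norm $\|\cdot\|$. A function $f$ on $X\times H$ defines the hypotheses

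$$c(h)=\{x\in X: f(x,h)\le0\},$$

whose points are labeled $+$. We call $f$ *$L$-Lipschitz* if $|f(x,h)-f(x',h')|\le L(\|x-x'\|+\|h-h'\|)$. Dividing $f$ by a positive constant does not change the class. For $0<s\le1$, every subset of $H$ contains an $s$-net of at most $(3/s)^m$ points.

Examples are drawn from the uniform distribution $P$. Any known density between $1/B$ and $B$ reduces to this case by rejection sampling, with $\epsilon/B$ in place of $\epsilon$. This includes all continuous positive densities. We write $d(c,c')=P[c\,\triangle\, c']$. The target is $c^*=c(h^*)$, and $err(c)=d(c,c^*)$. The *balance* of $h$ is

$$b(h)=\min\{P[c(h)],\,1-P[c(h)]\}.$$

The learner knows the class, sees an i.i.d. stream of examples, and may request their labels. Each label is flipped independently, with a probability that may depend on the example but is at most a known $\beta\in[0,1/2)$. Put

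$$I=1+\beta\log_2\beta+(1-\beta)\log_2(1-\beta).$$

The realizable case is $\beta=0$, $I=1$.

**Definition 1 ([BHW08])** *A function $S(\epsilon,\delta,c^*)$ is a sample complexity if some algorithm, given $\delta$ and a budget of $t$ labels, has error at most $\epsilon$ with probability at least $1-\delta$ whenever $t>S(\epsilon,\delta,c^*)$. This must hold for all targets $c^*$, all $\epsilon\in(0,1/2)$ and all $\delta\in(0,1/4)$.*

**Definition 2 ([BHW08])** *A problem is actively learnable at an exponential rate if it has a sample complexity $K_{c^*}\,\mathrm{polylog}(1/(\epsilon\delta))$, with $K_{c^*}$ finite for every target.*

Let $B_r(c)$ be the set of hypotheses within distance $r$ of $c$, and let $DIS(B_r(c))$ be the set of points on which two of them disagree. The disagreement coefficient [Han07] is $\theta_c=\sup_{r>0}P[DIS(B_r(c))]/r$.

Finally we need a meaning for "almost every function." Following [HSY92], a subset of $C^k(X\times H)$ is *prevalent* if it contains a Borel set $\mathcal G$ with the following property: for some compactly supported random element $\xi$ of that space, and every $f$, we have $f+\xi\in\mathcal G$ almost surely. Prevalent sets are dense. In a finite dimensional space they are exactly the sets of full Lebesgue measure.

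## 3 Generic Hypothesis Classes

### 3.1 Main Results

Fix a smoothness $k$ with $1\le k<n$. Let $\zeta=k+1/2$ and $\bar x=(x_1,\dots,x_{k+1})$. Fix a smooth function $\chi$ that equals $1$ on $[-1/2,1/2]^{k+1}$ and vanishes outside $(-1,1)^{k+1}$. With independent standard Gaussians $\xi_{j,z}$, define

$$\phi(x)=\sum_{j\ge0}2^{(2-j)\zeta}\sum_{z\in\{0,\dots,2^j\}^{k+1}}\xi_{j,z}\,\chi(2^j\bar x-z).\tag{1}$$

Level $j$ has $C^k$ norm $O(2^{-j/2}\max_z|\xi_{j,z}|)$, and this maximum has expectation $O(\sqrt{j+1})$. So $\phi$ is almost surely $C^k$, and $\mathbb E\|\phi\|_{C^k}$ is bounded in terms of $k$ alone. Taking independent copies $\phi_0,\dots,\phi_m$, we perturb $f$ to

$$F(x,h)=f(x,h)+\sigma\Big(\phi_0(x)+\sum_{i=1}^m h_i\phi_i(x)\Big).\tag{2}$$

The proof uses only the norm bound above and the conditional variance bound (6) below, so other Gaussian fields with these properties serve equally well.

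**Theorem 3** *Let $f$ be $L$-Lipschitz, $0<\sigma\le L$ and $\delta\in(0,1/4)$. With probability at least $1-\delta$ over the perturbation, the class generated by $F$ has the following property for all $\epsilon\in(0,1/2)$, $p\in(0,1/2]$ and $\gamma\in(0,1)$.*

*There is a learner which, for every target of balance at least $p$, has error at most $\epsilon$ with probability at least $1-\delta$. It requests at most*

$$(1+\gamma)\,\frac{m\log_2(1/\epsilon)}{I}+O\!\left(\frac{m\ell}{p}+\frac{\ell^2}{\gamma^3p}\right),\qquad \ell=\ln\frac{nmL\ln(3/\epsilon)}{\sigma\gamma p\delta},$$

*labels, and reads $e^{O(\ell)}\epsilon^{-1-\gamma}$ unlabeled examples in expectation. The implied constants depend only on $k$ and $\beta$.*

The label bound stays polynomial when $\sigma$ is exponentially small or $L$ is exponentially large, as it may be for a deep network. Some dependence on $1/p$ is unavoidable, since a learner facing many disjoint small targets must first find a positive example.

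**Theorem 4**

*(a) Let $f$ be Lipschitz. For Lebesgue almost all polynomials $Q_0,\dots,Q_m$ of degree at most $4m+1$ in $x_1,x_2$, the class generated by $f+Q_0+\sum_i h_iQ_i$ is actively learnable at an exponential rate.*

*(b) For every $1\le k\le\infty$, the functions whose classes are actively learnable at an exponential rate are prevalent in $C^k(X\times H)$.*

*(c) For $1\le k<n$, a prevalent set of functions in $C^k(X\times H)$ have a sample complexity with*

$$S(\epsilon,\delta,c^*)\le(1+o(1))\,\frac{m\log_2(1/\epsilon)}{I}\qquad(\epsilon\to0,\ \delta\text{ fixed})$$

*at every target. For these functions, if labels are flipped with probability exactly $\beta$, every sample complexity is at least $(1-o(1))\,m\log_2(1/\epsilon)/I$ at Lebesgue almost every $h^*$ with $b(h^*)>0$.*

Part (c) always includes $C^1$, the smoothness class of [Fri09]. Both theorems are proved in Section 5.

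### 3.2 Example: Linear Separators on a Manifold

Let the data be $y=\psi(x)$ for an arbitrary Lipschitz map $\psi:X\to\mathbb R^{m+1}$, and let the hypotheses be $y_0+\sum_ih_iy_i\le0$. Here (2) leaves the separators unchanged and moves the data to $y=\psi(x)+\sigma(\phi_0(x),\dots,\phi_m(x))$. A learner who sees only $y$ can draw $x$ from its conditional law. Theorem 3 is then a statement about a fixed class under a perturbed distribution.

Every separator through the origin lies in one of $2(m+1)$ such families, obtained by scaling its largest coefficient to $\pm1$. Running the learner on each family and combining the results by Lemma 16(b) covers them all. Friedman's treatment of this example used convex, nowhere flat surfaces. After perturbation the shape of the surface is irrelevant.

### 3.3 Exceptional Problems and Singular Targets

Theorem 4 cannot hold for all smooth functions. The next example also shows that perturbing only the density does not suffice for general classes.

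**Proposition 5** *Some $C^\infty$ function with $m=1$ generates a class that is not actively learnable at an exponential rate under any distribution with density bounded below.*

**Proof:** Let $\chi_i$ be smooth, positive on the slab $1/(i+1)<x_1<1/i$, and zero elsewhere. Put $f(x,h)=\sum_{i\ge1}a_i\chi_i(x)\sin(2^i\pi h)$, where $a_i>0$ decreases fast enough for convergence in every $C^k$. For uniform $h$ the slabs have independent fair labels.

After $t$ requests, at least $t$ of the first $2t$ slabs have not been queried, and each has volume at least $1/(6t^2)$. With probability at least $1-2^{-t}$, the output is wrong on at least half of one of them. Since $2^{-t}$ is summable, almost every target has sample complexity $\Omega(\epsilon^{-1/2})$. ■

Nor can Theorem 4(b) be proved by showing that the disagreement coefficient is generically finite.

**Proposition 6** *For $n=2$, $m=28$ and $7\le k\le\infty$, there is a nonempty open subset of $C^k(X\times H)$ in which every class has a target with $\theta_c=\infty$.*

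**Proof:** Identify $X$ with $[-1,1]^2\subset\mathbb C$. Let $Q_h$ be the real polynomial of degree at most $6$ with coefficient vector $h$. Let $F$ be $C^7$-close to $|z|^6-2|z|^8+Q_h(z)$. The sixth order Taylor polynomial of $F(\cdot,h)$ at $0$ has remainder at most $M|z|^7$, with $M\ge1$ uniform in $h$ and $F$.

By the inverse function theorem, this Taylor polynomial equals $|z|^6$ for some $h^*$ near $0$. For small $a\in\mathbb C\setminus\{0\}$ it equals $|z^3-a^3|^2-M|a|^7$ for some $h_a$ with $\|h_a-h^*\|=O(|a|^3)$. Then $a\in c(h_a)$, whereas $c(h^*)$ meets the disc $|z|\le1/(4M)$ only at $0$.

A point of $c(h_a)$ in this disc satisfies $|z^3-a^3|^2\le M|a|^7+M|z|^7$. This forces $|z|<2|a|$, and hence $z$ lies within $O(|a|^{3/2})$ of a cube root of $a^3$. Such points have area $O(|a|^3)$. Outside the disc, the zeros of $F(\cdot,h^*)$ are regular, so there too the hypotheses differ on area $O(|a|^3)$.

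Thus a ball of radius $O(\rho^3)$ about $c(h^*)$ has all points $0<|a|\le\rho$ in its disagreement region. Let $\rho\to0$. ■

## 4 Learning in General Position

Throughout this section $f$ is a fixed $1$-Lipschitz function. Its thickened boundaries are

$$Z_s(h)=\{x:|f(x,h)|\le s\}.$$

If $\|h-h'\|\le u$, then $c(h)\triangle c(h')\subseteq Z_u(h)$ and $Z_s(h')\subseteq Z_{s+u}(h)$.

### 4.1 Shared Boundaries

Draw two independent uniform points of $X$. Join them by the path that changes the first coordinate, then the second, and so on. Let $hit(E)$ be the probability that this path meets $E$. We apply it only to $\sigma$-compact sets. It is subadditive and has two further properties.

**(H1)** *If $hit(E)\ge\eta$, then for some $i$ the projection of $E$ along coordinate $i$ has volume at least $\eta/n$. For $s\le 1$, the closed $s$-neighborhood of $E$ in $X$ then has volume at least $\eta s/n$.*

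Indeed, the $i$th segment of the path lies on a uniformly random line in direction $i$. Each such line meeting $E$ contains an interval of length $s$ inside the neighborhood.

**(H2)** *If $g$ is continuous, $p\le1/2$ and $P[g\le0]\in[p/2,1-p/2]$, then $hit(\{g=0\})\ge3p/4$.*

Indeed, the endpoints lie on opposite sides with probability at least $p(1-p/2)$.

We measure how much boundary two hypotheses share by their *overlap*

$$\omega_s(h,h')=hit\big(Z_s(h)\cap Z_s(h')\big).$$

**Assumption 1 (general position)** *There are $A\ge2$, $\alpha\in(0,1]$ and $\tau\ge1$ such that, for all $s,\eta\in(0,1]$ and $h,h'\in H$:*

- *Thin boundaries: $P[Z_s(h)]\le As^\alpha$.*
- *No shared patches: if $\omega_s(h,h')>\eta$, then $\|h-h'\|\le A\eta^{-\tau}s^\alpha$.*

**Assumption 2 (strong general position)** *With $\lambda(s)=\ln(e/s)$, the same holds for some $A_0\ge2$ and $\tau\ge 1$ with the two bounds replaced by $A_0s\lambda(s)$ and $A_0s(\lambda(s)/\eta)^\tau$.*

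For $\gamma\in(0,1/2]$ we have $\lambda(s)\le(\tau/\gamma)s^{-\gamma/\tau}$. Hence Assumption 2 implies Assumption 1 with

$$\alpha=1-\gamma,\qquad A=A_0(\tau/\gamma)^\tau.\tag{3}$$

The constant $A$ enters the label bound only through its logarithm.

**Theorem 7** *Suppose Assumption 1 holds. Let $\epsilon\in(0,1/2)$, $\delta\in(0,1/4)$, $p\in(0,1/2]$ and $\gamma\in(0,I/8]$. Put $\ell=\ln\big(Am\ln(3/\epsilon)/(\gamma p\delta)\big)$. There is a learner that requests at most*

$$\frac{m\log_2(1/\epsilon)}{\alpha^3(I-4\gamma)}+O\!\left(\frac{m\ell}{p}+\frac{\ell^2}{\gamma^3p}\right)\tag{4}$$

*labels and reads $ne^{O(\ell)}\epsilon^{-1/\alpha^3}$ examples in expectation. If $b(h^*)\ge p$ or $b(h^*)=0$, its error is at most $\epsilon$ with probability at least $1-\delta$. The implied constants depend only on $\beta$, $\tau$ and a lower bound for $\alpha$.*

### 4.2 Bisecting Queries

This subsection uses neither assumption. Fix $p$ and $\gamma$ as in Theorem 7, let $s\in(0,1]$, and set

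$$\eta=\gamma^2p/8.$$

Call $h$ and $h'$ *neighbors* if $\omega_{2s}(h,h')>\eta$. For a finitely supported probability measure $\mu$ on $H$, let $G(\mu)$ be the set of points $x$ at which

$$\mu\{h:f(x,h)>s\}\ge\tfrac12-\gamma\quad\text{and}\quad\mu\{h:f(x,h)<-s\}\ge\tfrac12-\gamma.$$

**Lemma 8** *Suppose $b(h^*)\ge p$. Suppose that each $h$ in the support of $\mu$ has $err(c(h))\le p/4$, and that its neighbors have total mass at most $\eta$. Then $P[G(\mu)]\ge ps/(2n)$.*

**Proof:** Consider the median

$$g(x)=\min\{y:\mu\{h:f(x,h)\le y\}\ge1/2\}.$$

It is $1$-Lipschitz. Wherever $\{g\le0\}$ differs from $c^*$, at least half of $\mu$ is wrong. By Markov's inequality this happens on volume at most $p/2$. So (H2) gives $hit(\{g=0\})\ge3p/4$.

Let $Y$ be the set of $x$ with $\mu\{h:x\in Z_{2s}(h)\}>\gamma$. A path that meets $Y$ meets $Z_{2s}(h)\cap Z_{2s}(h')$ for a set of pairs of $\mu\times\mu$ mass greater than $\gamma^2$. Averaging over paths, and then separating neighbors from other pairs,

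$$\gamma^2\,hit(Y)\le\mathbb E_{\mu\times\mu}\,\omega_{2s}(h,h')\le2\eta.$$

Thus $hit(Y)\le p/4$, and $E=\{g=0\}\setminus Y$ has $hit(E)\ge p/2$.

At a point of $E$, each of the events $f\le0$ and $f\ge0$ has mass at least $1/2$, while $|f|\le2s$ has mass at most $\gamma$. So each of $f<-2s$ and $f>2s$ has mass at least $1/2-\gamma$. The $s$-neighborhood of $E$ therefore lies in $G(\mu)$. Apply (H1). ■

The next theorem says that every Lipschitz class can be learned at nearly the channel capacity, up to a short list and up to shared boundary patches.

**Theorem 9** *There is a procedure $\mathrm{LIST}(V,s)$ which, for finite nonempty $V\subset H$, requests at most*

$$T=\frac{\log_2|V|+O(\gamma^{-1}\ln(1/\delta))}{I-4\gamma}$$

*labels and returns $O(T/\eta)$ members of $V$. It reads at most $2n/(ps)$ examples per label in expectation.*

*Suppose that $b(h^*)\ge p$, that all members of $V$ have error at most $p/4$, and that some $\tilde h\in V$ has $\|\tilde h-h^*\|\le s$. Then with probability at least $1-\delta$ the list contains an $h$ with $\omega_{3s}(h,h^*)>\eta$. The implied constants depend only on $\beta$.*

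**Proof:** Give each member of $V$ weight $1$, and let $\mu$ denote the normalized weights. While the total weight is positive, carry out the first rule that applies.

1. If the neighbors of some $h\in V$ have mass greater than $\eta$, add $h$ to the list and delete those neighbors by setting their weights to zero.
2. If $T$ labels have been used, or $P[G(\mu)]<ps/(2n)$, stop.
3. Request the label of the next example $x$ that falls in $G(\mu)$. Say that $h$ is *contradicted* if the label is $+$ and $f(x,h)>s$, or the label is $-$ and $f(x,h)<-s$. Multiply contradicted weights by $2\beta$ and all others by $2(1-\beta)$.

Either label contradicts mass at least $1/2-\gamma$. A request therefore multiplies the total weight by at most $1+2\gamma\le2^{3\gamma}$. A deletion multiplies it by at most $1-\eta$. The initial total is $|V|\le 2^T$, and every nonzero weight is at least $2^{-O(T)}$. Hence there are $O(T/\eta)$ deletions on every run.

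Now assume the stated hypotheses. Since $|f(x,\tilde h)-f(x,h^*)|\le s$, only a flipped label can contradict $\tilde h$. If $\beta>0$, the Azuma–Hoeffding inequality shows that, with probability at least $1-\delta$, at most $\beta T+\sqrt{T\ln(1/\delta)/2}$ requested labels are flipped. If $\beta=0$, none are.

On this event, suppose that $\tilde h$ is never deleted. Its weight stays positive, so by Lemma 8 the procedure makes all $T$ requests. Comparing the final weight of $\tilde h$ with the total gives

$$IT-O\big(\sqrt{T\ln(1/\delta)}\big)\le\log_2|V|+3\gamma T.$$

The square root term is at most $\gamma T+O(\gamma^{-1}\ln(1/\delta))$. This is a contradiction for a suitable constant in the definition of $T$.

So $\tilde h$ is a neighbor of some listed $h$. Finally, $Z_{2s}(\tilde h)\subseteq Z_{3s}(h^*)$. ■

### 4.3 The Learner

Comparing all members of the list would cost more than $T$ labels. We therefore shorten the list by a second pass at a coarser scale.

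**Proof of Theorem 7:** Let $M$ be a large constant, chosen below. Put $R=3A\eta^{-\tau}=e^{O(\ell)}$ and

$$s_1=(\epsilon e^{-M\ell})^{1/\alpha^3},\qquad s_2=Rs_1^\alpha,\qquad s_3=Rs_2^\alpha,\qquad \epsilon'=As_3^\alpha.$$

For large $M$ we have $s_1\le s_2\le1/3$ and $s_1\le\epsilon'\le AR^2e^{-M\ell}\epsilon$. The learner has four steps, each run with failure probability $\delta/4$. We first analyze them for $b(h^*)\ge p$.

*Step 1.* Let $K=4/(1-2\beta)$. By thinness, a net of $H$ with radius $(p/(8KA))^{1/\alpha}$ has a member of error at most $p/(8K)$. Lemma 16(a) finds a member $\hat c$ of error at most $p/8$ using $O(m\ell/p)$ labels. Let $V_1$ be an $s_1$-net of $\{h:d(c(h),\hat c)\le p/8\}$ with at most $(3/s_1)^m$ points. This set contains $h^*$, and all its members have error at most $p/4$.

*Step 2.* Let $V_2=\mathrm{LIST}(V_1,s_1)$. By Theorem 9 and the absence of shared patches, $V_2$ has a member within $s_2$ of $h^*$. The number of labels is at most the first term of (4) plus $O(Mm\ell+\ell/\gamma)$. Consequently $\ln|V_2|=O(\ell+\ln M)$.

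*Step 3.* Let $V_3=\mathrm{LIST}(V_2,s_2)$, taken to be empty if $V_2$ is. It has a member within $s_3$ of $h^*$, whose error is at most $\epsilon'$. This step uses $O((\ell+\ln M)/\gamma)$ labels, and $|V_3|=O((\ell+\ln M)/(\gamma^3p))$.

*Step 4.* Apply Lemma 16(b) to the hypotheses of $V_3$ together with $\emptyset$ and $X$. The winner has error at most

$$K^{\lceil\log_2(|V_3|+2)\rceil}\epsilon'\le e^{O(\ell+\ln M)-M\ell}\,\epsilon.$$

The implied constant does not depend on $M$, so a large enough $M$ makes this at most $\epsilon$. This step uses $O(\ell^2/(\gamma^3p))$ labels.

The resource bounds hold for every target. There are $e^{O(\ell)}$ requests, and each waits for $O(n/(ps_1))$ examples in expectation. If $b(h^*)=0$, one of $\emptyset$ and $X$ has error zero, and Step 4 alone gives the guarantee. ■

**Corollary 10** *Under Assumption 1 the problem is actively learnable at an exponential rate. Under Assumption 2 it has sample complexity at most $(1+o(1))\,m\log_2(1/\epsilon)/I$ at every target, for fixed $\delta$.*

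**Proof:** For $j\ge2$, let $N(j,\delta)$ be the bound (4) with accuracy $2^{-j}$ and $p=\gamma=(I/8)j^{-1/8}$. Given a budget $t$, run the learner for the largest $j$ with $N(j,\delta)\le t$.

For each target there is a $j^*$ beyond which the balance condition of Theorem 7 holds. Hence $N(\max\{j^*,\lceil\log_2(1/\epsilon)\rceil\},\delta)$ is a sample complexity. With constants depending on the problem,

$$N(j,\delta)=\frac{mj}{\alpha^3I}+O\big(j^{7/8}+j^{1/2}\ln^2(j/\delta)\big).$$

Under Assumption 2, use (3) with the same $\gamma$ at stage $j$. The displayed estimate then holds with $1$ in place of $\alpha$. ■

### 4.4 Tightness

**Lemma 11** *Under Assumption 2, for each $p\in(0,1/2]$ there is $K_p\ge1$ such that, for all $r\in(0,1]$,*

$$b(h)\ge p\ \text{ and }\ d(c(h),c(h'))\le r\quad\Longrightarrow\quad\|h-h'\|\le K_p\,r\lambda(r)^\tau.\tag{5}$$

**Proof:** Since $H$ is bounded, we may assume $r\le p/(4n)$. Put $s=4nr/p$ and $g=f(\cdot,h)+f(\cdot,h')$. The set $\{g\le0\}$ lies between $c(h)\cap c(h')$ and $c(h)\cup c(h')$, so (H2) applies.

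Suppose $\omega_s(h,h')\le p/4$. Then $E=\{g=0\}\setminus(Z_s(h)\cap Z_s(h'))$ has $hit(E)\ge p/2$. On $E$ the two functions have opposite signs and absolute value greater than $s$. So the hypotheses disagree on the $s$-neighborhood of $E$. By (H1) this has volume at least $ps/(2n)=2r$, a contradiction.

Hence $\omega_s(h,h')>p/4$, and Assumption 2 gives (5). ■

The lower bound combines this with the counting argument of [KMT93] and the usual strong converse for a binary symmetric channel.

**Theorem 12** *Suppose Assumption 2 holds and labels are flipped with probability exactly $\beta$. For every sample complexity $S$, every $\delta$, and almost every $h$ with $b(h)>0$,*

$$\liminf_{\epsilon\to0}\frac{S(\epsilon,\delta,c(h))}{\log_2(1/\epsilon)}\ge\frac mI.$$

**Proof:** Fix $p,u\in(0,1/2)$ and give the learner the budget $t=t_j=\lfloor(1-u)mj/I\rfloor$. We may assume that it requests exactly $t$ distinct labels. Call a run *typical* if at least $\beta t-t^{2/3}$ of them are flipped. This has probability tending to one for every target.

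Condition on the stream and the learner's coins. The output is then a function of the answer sequence, of which there are $2^t$. Under any target, each typical sequence has probability at most $2^{-(1-I)t+O(t^{2/3})}$. By Lemma 11, the parameters of balance at least $p$ for which a given output has error at most $2^{-j}$ form a set of diameter $O(2^{-j}j^\tau)$. Therefore

$$\int_{b(h)\ge p}\Pr\nolimits_h[\text{typical, and } err\le2^{-j}]\,dh\le2^{It_j-mj+o(j)}\le2^{-umj+o(j)}.$$

This is summable in $j$. So for almost every such $h$, the probability of reaching error $2^{-j}$ with budget $t_j$ tends to zero. It follows that $S(\epsilon,\delta,c(h))\ge t_j$ for all large $j$ and all $\epsilon\le2^{-j}$. Let $p$ and $u$ tend to zero along sequences. ■

## 5 Tools for Constructing Classes in General Position

### 5.1 Unpredictable Fields

Fix $2\le n'\le n$ and let $\rho(x,x')=\max_{a\le n'}|x_a-x'_a|$. Call a continuous centered Gaussian field $\phi$ *$(\zeta,q)$-unpredictable* if, for all $0\le j<q$ and all points $x,x^1,\dots,x^j$,

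$$\mathrm{Var}\big(\phi(x)\mid\phi(x^1),\dots,\phi(x^j)\big)\ge\min_{i\le j}\rho(x,x^i)^{2\zeta}.\tag{6}$$

The empty minimum is $1$.

*The field (1)* has this property for every $q$, with $n'=k+1$ and $\zeta=k+1/2$. Let $\rho_0>0$ be the minimum distance, and choose a level $l$ with $\rho_0/4<2^{-l}\le\rho_0/2$. One bump of that level equals $1$ at $x$ and vanishes at every $x^i$. Its coefficient has standard deviation at least $\rho_0^\zeta$.

*Random polynomials* have it with $\zeta=q$ and $n'=2$. Take

$$\phi(x)=2^q\sum_{a+b<q}\xi_{a,b}\,x_1^ax_2^b.\tag{7}$$

For each $i$ choose a coordinate $a_i$ attaining $\rho(x,x^i)$. The polynomial $Q(y)=\prod_i(y_{a_i}-x^i_{a_i})$ vanishes at all the $x^i$. Its coefficient vector has Euclidean norm at most $2^q$, and $|Q(x)|\ge\rho_0^q$. The component of $\xi$ along that vector is independent of the values $\phi(x^i)$, which gives (6).

**Lemma 13** *Define $F$ by (2) from a $(\zeta,q)$-unpredictable field, and let $Z_s$ and $\omega_s$ refer to $F$. Let $\mathcal E$ be the event that $F$ is $1$-Lipschitz. Let $s,\eta\in(0,1]$ and $\Delta,w>0$.*

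*(a) The probability that $\mathcal E$ holds and some pair has $\omega_s(h,h')>\eta$ and $\|h-h'\|\ge\Delta+2s$ is at most*

$$n\Big(\frac3s\Big)^{2m}\left[\frac{12ns}{\eta\sigma^2\Delta}\Big(\frac{4nq}{\eta}\Big)^{2\zeta}\right]^q.$$

*(b) The probability that $\mathcal E$ holds and some $h$ has $P[Z_s(h)]>w$ is at most*

$$\Big(\frac3s\Big)^m\left[\frac{4s}{\sigma w}\Big(\frac{4q}{w}\Big)^\zeta\right]^q.$$

*(c) If $\zeta<n'$, the probability in (b) is also at most $(3/s)^m\,[2Jqs/(\sigma w)]^q$, where $J=n'2^{n'}/(n'-\zeta)$.*

The idea in (a) is that a point common to two boundaries satisfies two equations, while moving along a line supplies one degree of freedom. Each line that meets both boundaries at the same place therefore costs a factor of order $s$. Enough lines outweigh the choice of the two hypotheses.

**Proof:** Write $\Phi=(\phi_0,\dots,\phi_m)$. Given its values at fewer than $q$ points, $\Phi(x)$ is Gaussian with covariance $v^2\mathrm{Id}$, where $v^2$ is the variance in (6). Consequently, for fixed $h_1\ne h_2$, the conditional probabilities satisfy

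$$\Pr\big[|F(x,h_1)|\le2s\big]\le\frac{2s}{\sigma v},\qquad \Pr\big[|F(x,h_1)|,|F(x,h_2)|\le3s\big]\le\frac{6s^2}{\sigma^2v^2\|h_1-h_2\|}.\tag{8}$$

Both follow from the maximum of a Gaussian density. For the second, the Gram determinant of $(1,h_1)$ and $(1,h_2)$ is at least $\|h_1-h_2\|^2$. Fix an $s$-net of $H$ with at most $(3/s)^m$ points.

(a) Fix a grid of at most $1/s$ points within distance $s$ of every point of $[0,1]$. For net points $h_1,h_2$ and a direction $i$, let $U\subseteq[0,1]^{n-1}$ be the set of lines in direction $i$ that contain a grid point with $|F(x,h_1)|,|F(x,h_2)|\le3s$.

Suppose the event in (a) occurs. Round $h,h'$ to the net, apply (H1), and round along each line to the grid. This gives a direction and net points with $\|h_1-h_2\|\ge\Delta$ for which $U$ has volume at least $\eta/n$.

Fix such a direction and pair. Choose $a\in\{1,2\}\setminus\{i\}$ and put $\rho_0=\eta/(4nq)$. Call a $q$-tuple of lines *separated* if their $a$th coordinates differ pairwise by at least $\rho_0$. Let $W$ be the volume of the set of separated tuples in $U^q$.

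If $U$ has volume at least $\eta/n$, then $W\ge(\eta/(2n))^q$, because each chosen line excludes volume at most $2\rho_0$. On the other hand, fix a separated tuple. Take a union bound over the grid position on each line, and apply (8) successively with $v\ge\rho_0^\zeta$. Integrating over tuples gives

$$\mathbb EW\le\left(\frac{6s}{\sigma^2\rho_0^{2\zeta}\Delta}\right)^q.$$

Markov's inequality and a union bound over directions and pairs prove (a).

(b) We may assume $w\le1$. The event gives a net point with $P[Z_{2s}(h_1)]>w$. Put $\rho_0=w/(4q)$. The $q$-tuples in this set whose first coordinates differ pairwise by at least $\rho_0$ then have volume at least $(w/2)^q$. By (8) their expected volume is at most $(2s/(\sigma\rho_0^\zeta))^q$. Conclude as in (a).

(c) Put $\rho_j=\min_{i<j}\rho(x^j,x^i)$. By (8),

$$\mathbb E\,P[Z_{2s}(h_1)]^q\le\int_{X^q}\prod_{j=1}^q\frac{2s}{\sigma\rho_j^\zeta}\,dx^1\cdots dx^q.$$

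For every $y$ we have $\int_X\rho(x,y)^{-\zeta}dx\le J$. Integrating in the order $x^q,\dots,x^1$ bounds the right side by $(2Jqs/\sigma)^q$. Apply Markov's inequality and sum over the net. ■

### 5.2 Proofs of the Main Results

**Proof of Theorem 3:** Divide $f$ and $\sigma$ by $L$. By Markov's inequality, $F$ is then $\Lambda$-Lipschitz with probability at least $1-\delta/2$, for an integer $\Lambda=O(m/\delta)$. Divide by $\Lambda$ as well, and write $\sigma'$ for the resulting noise scale, which is the original $\sigma/(L\Lambda)$.

For $s,\eta\in\{1,1/2,1/4,\dots\}$ put

$$q(s,\eta)=\left\lceil\log_2\frac{16n(3/s)^{2m}}{\delta s\eta}\right\rceil=O\big(m\ln(n/\delta)\,\lambda(s)/\eta\big).$$

Apply Lemma 13(a) with $q=q(s,\eta)$, and Lemma 13(c) with $q=q(s,1)$, taking respectively

$$\Delta=\frac{24ns}{\eta\sigma'^2}\Big(\frac{4nq}{\eta}\Big)^{2\zeta},\qquad w=\frac{4Jqs}{\sigma'}.$$

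Both square brackets equal $1/2$. The failure probabilities are at most $\delta s\eta/16$ and $\delta s/16$, and their sum is less than $\delta/2$.

For general $s$ and $\eta$, round $s$ up and $\eta$ down to powers of two. With probability at least $1-\delta$, the rescaled $F$ thus satisfies Assumption 2 with

$$\tau=4k+3,\qquad A_0=\big(nmL/(\sigma\delta)\big)^{O(1)}.$$

Apply (3) and Theorem 7 with $\gamma'=\gamma I/14$ in place of $\gamma$. The stated bounds follow because $(1-\gamma')^3(1-4\gamma'/I)\ge1-\gamma/2\ge1/(1+\gamma)$. ■

**Proof of Theorem 4:** (a) Use the field (7) with $q=\zeta=4m+2$ and $\sigma=1$. Fix an integer $\Lambda$ and apply Lemma 13(a) and (b) to $F/\Lambda$, with

$$\Delta=A\eta^{-(2q+2)}s^{1/2},\qquad w=As^{1/(2q+2)},\qquad A\ge2.$$

The two bounds are $O(s\eta/A)$ and $O(s/A)$, with constants independent of $s$, $\eta$ and $A$. Sum over dyadic $s$ and $\eta$, and let $A\to\infty$. Almost surely on the event that $F$ is $\Lambda$-Lipschitz, $F/\Lambda$ satisfies Assumption 1 with $\alpha=1/(2q+2)$, $\tau=2q+2$ and some $A$.

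That event holds for some $\Lambda$, and the Gaussian law of the coefficients has the same null sets as Lebesgue measure. Corollary 10 completes the proof.

(b) With its constants fixed, each assumption is preserved under uniform limits. This is because changing $f$ by at most $u$ moves $Z_s$ into $Z_{s+u}$, and the bounds are continuous in $s$ and trivial at $s=1$. So the functions $f$ for which $f/\Lambda$ satisfies a given assumption, for some integer $\Lambda$ and some rational constants, form a Borel set. Now use the proof of (a), taking the polynomial coefficients uniform in a ball.

(c) Letting $\delta\to0$ in the proof of Theorem 3 shows that, for every $f\in C^k$, some $F/\Lambda$ almost surely satisfies Assumption 2. Here we take $\sigma=1$ and any Lipschitz bound $L\ge1$. The law of the perturbation does not depend on $f$, and it is tight because $C^k(X\times H)$ is a separable Banach space. Conditioning it on a compact set of positive probability proves prevalence. Apply Corollary 10 and Theorem 12. ■

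## 6 Agnostic Active Learning

Now let the labels have an arbitrary conditional distribution, and measure error against them. Friedman obtained exponential rates when the best error $\nu$ is $O(\epsilon)$, for compact subclasses of $C^2$ problems satisfying his three conditions. For generic $C^1$ problems a lower bound on the balance is enough. We use the following bound for the $A^2$ algorithm of [BBL06].

**Theorem 14 ([Han07])** *Suppose a class has VC dimension $v$, best error $\nu$, and disagreement coefficients at most $\theta$, where $\theta\ge1$. With probability at least $1-\delta$, $A^2$ reaches error $\nu+\epsilon$ using at most*

$$\theta^2(1+\nu^2/\epsilon^2)\big(v\log(1/\epsilon)+\log(1/\delta)\big)\log(1/\epsilon)$$

*labels, up to constant and logarithmic factors.*

**Theorem 15** *Suppose Assumption 2 holds, as it does after rescaling for a prevalent set in $C^k$, $1\le k<n$. Let $C_p=\{c(h):b(h)\ge p\}$ be nonempty, with $p>0$, and let $\nu$ be the infimum of its errors. Then error $\nu+2\epsilon$ can be reached with probability at least $1-\delta$ using $(1+\nu^2/\epsilon^2)\,\mathrm{polylog}(1/(\epsilon\delta))$ labels. The constants depend only on $f$ and $p$.*

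**Proof:** By Lemma 11, for $c(h)\in C_p$ the set $DIS(B_r(c(h)))$ lies in $Z_u(h)$ with $u=K_pr\lambda(r)^\tau$. By thinness its volume is $O(r\lambda(r)^{\tau+1})$, uniformly over $C_p$.

Let $C'$ be a maximal subset of $C_p$ with pairwise distances greater than $\epsilon$. Its balls of radius at most $\epsilon$ are singletons, so its disagreement coefficients are $O(\lambda(\epsilon)^{\tau+1})$. By thinness its parameters are $\Omega(\epsilon^2)$ apart, so its VC dimension is at most $\log_2|C'|=O(\log(1/\epsilon))$. Its best error is at most $\nu+\epsilon$. Apply Theorem 14 to $C'$. ■

## 7 Conclusions

On a cube, a Lipschitz problem with thin boundaries can resist active learning only if one label is rare, or if distant hypotheses share part of their boundary to very high precision. A small perturbation makes the boundaries thin and removes the shared parts. After that, almost all requested labels carry nearly as much information as the noise allows.

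The results have limits. The guarantees concern the perturbed problem, which the learner must know. For a given unperturbed class Theorem 9 still applies, but general position has to be checked. The algorithms search nets and take time exponential in $m$. The argument also needs $n\ge2$, since boundaries on a line are points.

Two questions remain. We do not know whether the constant $m/I$ is attainable at every target of a generic $C^\infty$ problem, where our proof gives a larger constant. It would also be useful to prove general position, with $\ln A$ polynomial in the dimension, for specific nonlinear classes without perturbing them.

## A Lemma

We include the standard selection bounds used above.

**Lemma 16** *Let $K=4/(1-2\beta)$. Suppose that one of $N\ge2$ given classifiers has error at most $\epsilon'\in(0,1)$. With probability at least $1-\delta$:*

*(a) minimizing empirical error on $O(\ln(N/\delta)/\epsilon')$ fresh examples finds one of error at most $K\epsilon'$;*

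*(b) a tournament using $O(N\ln(N/\delta))$ labels finds one of error at most $K^{\lceil\log_2N\rceil}\epsilon'$.*

*The tournament reads at most $1/\epsilon'$ examples per label in expectation.*

**Proof:** Suppose $err(c')>K\,err(c)$. Within $c\triangle c'$, the classifier $c$ is wrong on a fraction at most $1/K$. So the label of a random point of $c\triangle c'$ agrees with $c$ with probability at least $(1-\beta)(1-1/K)\ge1/2+1/K$.

(a) Let $err(c)\le\epsilon'$ and $err(c')>K\epsilon'$. An example falls in $c\triangle c'$ with probability at least $\epsilon'$, and then favors $c$ with the bias just computed. By a Chernoff bound, $c'$ does at least as well as $c$ on $t$ examples with probability $e^{-\Omega(t\epsilon')}$. Take a union bound over $c'$.

(b) Play a knockout tournament. If $d(c,c')\le\epsilon'$, advance either classifier. Otherwise decide the match by a majority of $O(\ln(N/\delta))$ fresh labels from $c\triangle c'$. With probability at least $1-\delta$, the winner of every match has error at most $K\max\{\epsilon',\min(err(c),err(c'))\}$. After $j$ rounds some survivor therefore has error at most $K^j\epsilon'$. ■

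## References

[BBL06] M.-F. Balcan, A. Beygelzimer, and J. Langford. Agnostic active learning. *ICML*, 2006.

[Ber73] S. M. Berman. Local nondeterminism and local times of Gaussian processes. *Indiana University Mathematics Journal*, 23, 1973.

[BHW08] M.-F. Balcan, S. Hanneke, and J. Wortman. The true sample complexity of active learning. *COLT*, 2008.

[BL13] M.-F. Balcan and P. M. Long. Active and passive learning of linear separators under log-concave distributions. *COLT*, 2013.

[BZ74] M. V. Burnashev and K. Sh. Zigangirov. An interval estimation problem for controlled observations. *Problems of Information Transmission*, 10, 1974.

[Das05] S. Dasgupta. Coarse sample complexity bounds for active learning. *NIPS*, 2005.

[Fri09] E. J. Friedman. Active learning for smooth problems. *COLT*, 2009.

[Han07] S. Hanneke. A bound on the label complexity of agnostic active learning. *ICML*, 2007.

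[Han14] S. Hanneke. Theory of disagreement-based active learning. *Foundations and Trends in Machine Learning*, 7, 2014.

[HKMV24] S. Hanneke, A. Karbasi, S. Moran, and G. Velegkas. Universal rates for active learning. *NeurIPS*, 2024.

[HSY92] B. R. Hunt, T. Sauer, and J. A. Yorke. Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bulletin of the AMS*, 27, 1992.

[HY15] S. Hanneke and L. Yang. Minimax analysis of active learning. *JMLR*, 16, 2015.

[KMT93] S. R. Kulkarni, S. K. Mitter, and J. N. Tsitsiklis. Active learning using arbitrary binary valued queries. *Machine Learning*, 11, 1993.

[Mah11] S. Mahalanabis. A note on active learning for smooth problems. arXiv:1103.3095, 2011.

[Now11] R. D. Nowak. The geometry of generalized binary search. *IEEE Transactions on Information Theory*, 57, 2011.

[Pit78] L. D. Pitt. Local times for Gaussian vector fields. *Indiana University Mathematics Journal*, 27, 1978.

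[Sha26] D. Sharma. When can unlabeled data pools replace membership queries? arXiv:2610.41001, 2026.

[ST04] D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 51, 2004.

[SYC91] T. Sauer, J. A. Yorke, and M. Casdagli. Embedology. *Journal of Statistical Physics*, 65, 1991.

[Wan11] L. Wang. Smoothness, disagreement coefficient, and the label complexity of agnostic active learning. *JMLR*, 12, 2011.
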